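# Rank-independent KL-exponents of spectral functions over Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lourenço and Takeda proved that a spectral function on a Euclidean Jordan algebra of rank $r$ has the same Kurdyka-Łojasiewicz (KL) exponent as the symmetric function inducing it. For polynomials of degree $d$, their theorem and the general effective bounds give an exponent $1-1/N$ with $N$ exponential in $r$. We show that the dependence on $r$ can be removed, but that an exponential dependence on $d$ cannot.

Let $d\ge4$. Suppose that the graph of a lower semicontinuous symmetric function has a quantifier-free description by polynomials that are symmetric and of degree at most $d$ in its argument. Then $N=(55d)^{2d}$ is valid in every algebra. Conversely, every algebra of rank at least $d$ carries a spectral polynomial of degree at most $d$ that requires $N\ge 2^{d/4}$. We determine the worst-case $\log N$ up to a constant factor when $r\le d$, and in all larger ranks at points with at least $d$ distinct eigenvalues. In general, a factor $\log d$ remains. Finally, we show that no rank-independent bound holds if a linear term is added or if the function is only weakly spectral.

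## 1. Introduction

Let $\mathcal E$ be a Euclidean Jordan algebra of rank $r$, with eigenvalue map $\lambda$. A symmetric function $f:\mathbb R^r\to\mathbb R\cup\{+\infty\}$ induces the *spectral function*
$$F(x)=f(\lambda(x)).$$
When $f$ is a polynomial, we call $F$ a *spectral polynomial*. Lourenço and Takeda [17] computed the generalized subdifferentials of $F$ and deduced that $F$ and $f$ have the same KL-exponents.

It is convenient to write a KL-exponent as $1-1/N$. The number $N$ governs the convergence of descent methods. For example, when $N>2$, the standard estimate for the error after $t$ proximal steps is $O(t^{-1/(N-2)})$, see [1].

For a polynomial of degree $d\ge 2$ in $n$ variables, D'Acunto and Kurdyka [6] showed that one may take $N=d(3d-3)^{n-1}$. The transfer principle of [17] replaces $n=\dim\mathcal E$ by $r$, so spectral polynomials admit
$$N=d(3d-3)^{r-1}. \tag{1}$$
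No improvement of the bound for general polynomials can remove $r$ from (1), because some polynomials in $r$ variables need $N\ge2\lfloor d/2\rfloor^r$. However, the reduced function $f$ is still symmetric. We ask how much further the reduction can go.

### 1.1 Previous works

The subdifferential formulae of [17] extend those of Lewis [15] for symmetric matrices. Bùi, Bùi and Clason [5] have since treated spectral decomposition systems. Calculus rules for KL-exponents were given by Li and Pong [16], and by Josz and Ouyang [13] for compositions and Lie group actions.

Lower semicontinuous semialgebraic functions always have a KL-exponent [4]. Besides [6], explicit exponents are known for polynomials with an isolated zero [11], for maxima of polynomials with an isolated zero [14], and for the largest eigenvalue of a polynomial matrix [7]. For the Łojasiewicz inequality between two continuous semialgebraic functions, Basu and Mohammad-Nezhad [2] obtained the exponent $(8d)^{2(n+7)}$. These bounds grow exponentially with the number of variables. We know of no earlier bound for symmetric or spectral polynomials of arbitrary degree that depends on the degree alone.

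We borrow several ideas.

- Reading off an exponent from an algebraic equation for the smallest gradient on a level set is in the spirit of [6].
- The reduction to vectors with few distinct coordinates is the *degree principle* of Timofte [22] and Riener [19].
- The deformation that turns minimization into an eigenvalue problem appears in Hanzon and Jibetean [12].
- Counting critical points up to permutation is studied in [9].
- Our lower bound adapts the classical chain of powers, see [21, 14, 2].

### 1.2 Contributions of this work

Our first contribution is an upper bound that does not involve the algebra (Theorem 9). It applies to lower semicontinuous spectral functions described by symmetric polynomials of degree at most $d$, and it requires neither continuity nor a constraint qualification. If only the first $k$ power sums occur, where $2\le k\le d$, then $N=(3000dk)^k$ is valid. One can always take $k=d$. A variant covers a spectral polynomial plus the nuclear norm, the rank or an eigenvalue function (Corollary 12). Only the exponent is uniform: the constant in the KL inequality depends on the function.

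The second contribution is a lower bound by explicit spectral polynomials (Theorem 4). For $d\ge4$, Theorem 10 gives the following estimates for the worst-case $N$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $r\ge d$ | $2^{d/4}$ | $(55d)^{2d}$ |
| $r\ge d$, points with at least $d$ distinct eigenvalues | $2^{d/4}$ | $6\cdot25^d$ |
| $r\le d$ | $\max\{(d/(4r))^r,2^{r/4}\}$ | $6(25d/r)^r$ |
| first $k$ power sums only, $r\ge k$ | $(d/(4k))^k$ | $(3000dk)^k$ |

The third contribution concerns two directions suggested by [17], namely composite objectives and weakly spectral functions. Rank independence fails in both. Adding a linear term to one fixed spectral cubic can force $N\ge r/2+1$ (Theorem 13). Weakly spectral quartics can force $N$ to be exponential in $r$ (Theorem 14).

Section 2 fixes the definitions. Sections 3 and 4 prove the lower and upper bounds, and Section 5 contains the two counterexamples.

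## 2. Preliminaries

### 2.1 Notation and the KL order

We refer to [8] for Euclidean Jordan algebras. The identity element is $e$, and the inner product is $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. For $u\in\mathbb R^r$, put $p_j(u)=\sum_iu_i^j$, so that $\operatorname{tr}x^j=p_j(\lambda(x))$. The gradient of $\operatorname{tr}x^j$ is $jx^{j-1}$. The subvector of $u$ indexed by $I$ is $u_I$.

The regular and approximate (limiting) subdifferentials are denoted by $\hat\partial$ and $\partial$, see [20]. A vector $\zeta$ is a *regular normal* to a set $Z$ at $a\in Z$ if $\langle\zeta,a'-a\rangle\le o(\|a'-a\|)$ for $a'\in Z$.

A lower semicontinuous function $\Phi$ has *KL-exponent* $\theta\in[0,1)$ at $\bar x\in\operatorname{dom}\partial\Phi$ if there are $c,\nu>0$ such that
$$\operatorname{dist}(0,\partial\Phi(x))\ge c\,(\Phi(x)-\Phi(\bar x))^\theta$$
for all $x$ near $\bar x$ with $0<\Phi(x)-\Phi(\bar x)<\nu$. The *KL order* $N(\Phi,\bar x)$ is the infimum of $1/(1-\theta)$ over these exponents.

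**Proposition 1** (Lourenço and Takeda, Theorem 17 and Lemma 27 in [17]). *If $F=f\circ\lambda$ with $f$ symmetric, then*
$$\operatorname{dist}(0,\partial F(x))=\operatorname{dist}(0,\partial f(\lambda(x))),\qquad\forall x\in\operatorname{dom}F.$$

Lemma 27 of [17] is stated for finite functions. The identity also holds for extended-valued ones, since Theorem 17 of [17] describes $\partial F(x)$ as the set of elements $\sum_i\xi_ic_i$ with $\xi\in\partial f(\lambda(x))$ and $[c_1,\dots,c_r]$ a Jordan frame satisfying $x=\sum_i\lambda_i(x)c_i$. Such an element has norm $\|\xi\|$.

### 2.2 Spectral functions of bounded degree

Throughout, $d$ and $k$ are integers with $2\le k\le d$.

**Definition 2** (Type). Partition $\{1,\dots,r\}$ into possibly empty blocks $I_1,\dots,I_\ell$, and put
$$\pi(u)=\big(p_j(u_{I_b})\big)_{1\le j\le k,\ 1\le b\le\ell}.$$
An *algebraic set of type* $(d,k,\ell)$ is a set
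$$Z=\{(u,z)\in\mathbb R^r\times\mathbb R\mid G_1(\pi(u),z)=\dots=G_n(\pi(u),z)=0\},$$
where each polynomial $G_i(y,z)$ has weighted degree at most $d$. Here $y_{j,b}$ has weight $j$ and $z$ has weight $0$.

A function $f$ has *type* $(d,k,\ell)$ if its graph $\{(u,f(u))\mid u\in\operatorname{dom}f\}$ is a finite union of relatively open subsets of such sets. Different sets may use different partitions. The type of a spectral function is that of the symmetric function inducing it.

The main case is $\ell=1$. A symmetric polynomial of degree at most $d$ is a polynomial of weighted degree at most $d$ in $p_1,\dots,p_d$. Now suppose that the graph of $f$ is a finite Boolean combination of sets $\{P(u,z)>0\}$ and $\{P(u,z)=0\}$, with every $P$ symmetric and of degree at most $d$ in $u$. Splitting the graph according to the signs of these polynomials shows that $f$ has type $(d,d,1)$.

This covers symmetric polynomials of degree at most $d$, their finite maxima and minima, and the restrictions of these functions to sets defined by such polynomials. Larger values of $\ell$ are needed only in Section 4.4.

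### 2.3 Semialgebraic functions

We use freely that infima and limits of semialgebraic families are semialgebraic, and that semialgebraic selections exist [3, 23]. We also need three standard facts.

**(S1)** A semialgebraic function of one variable either vanishes for all small $z>0$ or equals $z^a(c+o(1))$ as $z\downarrow0$, with $a\in\mathbb Q$ and $c\ne0$. If such a function $g$ is bounded, then $zg'(z)\to0$.

**(S2)** A semialgebraic function on an open subset of $\mathbb R^2$ is continuous at every point outside a semialgebraic set of dimension at most one.

**(S3)** (Puiseux's theorem with a parameter, see [18].) Let $g$ be semialgebraic on $(0,\nu)\times(0,1)$. For every $z_0$ in an open dense subset of $(0,\nu)$, there is a box $|z-z_0|<\delta$, $0<\eta<\delta$ on which either $g\equiv0$ or
$$g(z,\eta)=\eta^bU(z,\eta^{1/n}).$$
Here $b\in\mathbb Q$, $n\in\mathbb N$, and $U$ is analytic and nonzero near $(z_0,0)$.

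## 3. The lower bound

We first compute the KL order of the chain of powers.

**Lemma 3** (The chain). *Let $a_1,\dots,a_m$ be positive integers and let*
$$g(y)=\sum_{j=1}^{m-1}(y_{j+1}-y_j^{a_j})^2+y_m^{2a_m}.$$
*If $y:\mathcal E\to\mathbb R^m$ is a polynomial map with $y(\bar x)=0$ and surjective derivative at $\bar x$, then $N(g\circ y,\bar x)=2a_1\cdots a_m$.*

*Proof.* A submersion is open and locally changes gradient norms by bounded factors. It therefore suffices to compute $N(g,0)$, in any analytic coordinates.

Put $a=a_1\cdots a_m$. Use the coordinates $w_1=y_1$ and $w_{j+1}=y_{j+1}-y_j^{a_j}$, and write $w'=(w_2,\dots,w_m)$. Then
$$g=\|w'\|^2+h(w)^2,\qquad h(w)=w_1^a+O(\|w'\|).$$
Near zero, $g$ thus lies between two positive multiples of $\|w'\|^2+w_1^{2a}$. Its Hessian with respect to $w'$ is positive definite at zero.

By the Morse lemma with parameter $w_1$, there are analytic coordinates $(w_1,v)$ in which $g=\|v\|^2+\phi(w_1)$. Here $\phi(w_1)$ is the minimum of $g$ over small $w'$, so $\phi$ is $w_1^{2a}$ times a positive analytic function. After reparametrizing $w_1$, we have $g=\|v\|^2+t^{2a}$.

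The gradient norm is comparable to $\|v\|+|t|^{2a-1}$. Hence $1-1/(2a)$ is a KL-exponent, and the axis $v=0$ excludes every smaller one. ∎

**Theorem 4** (Spectral polynomials of large KL order). *Let $d\ge4$ and $1\le n\le\min\{r,d\}$, and let $\bar x\in\mathcal E$ have at least $n$ distinct eigenvalues. There is a polynomial $F$ in $\operatorname{tr}x,\dots,\operatorname{tr}x^n$, of weighted degree at most $d$, such that $\bar x$ is a global minimizer of $F$ and*
$$N(F,\bar x)\ge\max\left\{\left(\frac d{4n}\right)^n,\ 2^{n/4}\right\}.$$

*Proof.* Let $m=\min\{n,\lfloor d/4\rfloor\}$. For $j\le m$, set
$$y_j(x)=\operatorname{tr}x^j-\operatorname{tr}\bar x^j,\qquad a_j=\left\lfloor\frac d{2j}\right\rfloor.$$
Take $F=g\circ y$ as in Lemma 3. Then $F\ge0=F(\bar x)$. The weighted degree is at most $d$ because $2ja_j\le d$ and $2m\le d$.

The gradients $j\bar x^{j-1}$, $j\le m$, are linearly independent by Vandermonde's determinant. Therefore
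$$N(F,\bar x)=2\prod_{j=1}^m\left\lfloor\frac d{2j}\right\rfloor.$$
Each factor of the product is at least $\max\{2,d/(4j)\}$. If $n\le d/4$, then $m=n$ and both estimates follow. If $n>d/4$, the first estimate is trivial and $N(F,\bar x)\ge2^{m+1}\ge2^{d/4}\ge2^{n/4}$. ∎

## 4. Upper bounds

The strategy is as follows. We bound the squared norm of a subgradient at level $z$ from below, up to an error $O(z^2)$, by a limit $V_0(z)$ of optimal values of polynomial problems. Symmetry forces $V_0$ to satisfy an algebraic equation of small degree $M$. We then show that $V_0(z)\sim cz^a$ with $a<2$. The denominator of $a$ is at most $M$, so $a\le2-1/M$.

### 4.1 The algebraic degree of optimal values

We say that a real function $g$ on a set $\Omega\subseteq\mathbb R^n$ has *algebraic degree at most $M$* if its graph is covered by the zero sets of finitely many nonzero polynomials $A(\omega,w)$ with $\deg_wA\le M$. Three operations preserve this property.

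- **Finite minima.** Take the union of the families of polynomials.
- **Division by a positive parameter $\rho$.** Replace $w$ by $\rho w$.
- **A finite pointwise limit as a parameter $\rho\to\infty$.** Fix the other parameters. One of the polynomials $A$ vanishes on the graph along a sequence $\rho\to\infty$. Dividing by $\rho^{\deg_\rho A}$ shows that the leading coefficient of $A$ with respect to $\rho$ vanishes at the limit. This coefficient is a nonzero polynomial of degree at most $M$ in $w$.

**Lemma 5** (Counting critical values). *Let $B(v;\omega)$ be a polynomial in $v\in\mathbb R^n$ and in parameters $\omega$, bounded below in $v$ for each $\omega\in\Omega$. Let $D_1,\dots,D_n$ be positive even integers such that every monomial $v^\alpha$ of $B$ satisfies $\sum_i\alpha_i/D_i<1$. Then $\inf_vB(v;\omega)$ has algebraic degree at most $\prod_i(D_i-1)$.*

*If $B$ is symmetric in $v_1,\dots,v_r$ and $D_1=\dots=D_r=D$, the factor $(D-1)^r$ may be replaced by $\binom{r+D-2}{r}$.*

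*Proof.* For $\rho>0$, the polynomial $B_\rho=\rho B+\sum_iv_i^{D_i}/D_i$ is coercive, and $\rho^{-1}\min B_\rho\to\inf B$ as $\rho\to\infty$. It suffices to bound the algebraic degree of $\min B_\rho$.

Let $J$ be the ideal of $\mathbb R[\omega,\rho][v]$ generated by the derivatives
$$\partial_iB_\rho=v_i^{D_i-1}+\rho\,\partial_iB.$$
Give $v_i$ the weight $1/D_i$. Every monomial of $\partial_iB$ has smaller weight than $v_i^{D_i-1}$. By induction on the weight, every polynomial is congruent modulo $J$ to an $\mathbb R[\omega,\rho]$-linear combination of the monomials $v^\alpha$ with all $\alpha_i\le D_i-2$.

List these monomials as $g_1=1,g_2,\dots,g_M$, and write
$$B_\rho g_i\equiv\sum_jC_{ij}(\omega,\rho)g_j\pmod J.$$
Evaluating at a minimizer shows that $\min B_\rho$ is an eigenvalue of $C(\omega,\rho)$. The eigenvector is nonzero because $g_1=1$. Thus $\det(wI-C)$ is the required polynomial.

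In the symmetric case, $J$ is invariant under permutations of $v_1,\dots,v_r$. By averaging, every invariant polynomial is congruent to a combination of orbit sums of the monomials above. We repeat the argument with these orbit sums as the $g_i$. The orbits of $(\alpha_1,\dots,\alpha_r)$ are the multisets of size $r$ in $\{0,\dots,D-2\}$, and there are $\binom{r+D-2}{r}$ of them. ∎

Next we need a form of the degree principle [22, 19]. We include a short proof.

**Lemma 6** (Degree principle). *Let $K$ be a positive odd integer. For each $u\in\mathbb R^n$, there is $v\in\mathbb R^n$ with at most $K$ distinct coordinates such that $p_j(v)=p_j(u)$ for all $j\le K$.*

*Proof.* For $\rho>0$, let $v^\rho$ minimize the coercive function
$$p_{K+1}(v)+\rho\sum_{j=1}^K(p_j(v)-p_j(u))^2.$$
By stationarity, all coordinates of $v^\rho$ are roots of one univariate polynomial of degree exactly $K$. The minimum is at most $p_{K+1}(u)$, so the $v^\rho$ are bounded and $p_j(v^\rho)\to p_j(u)$ as $\rho\to\infty$. Any cluster point has the stated properties. ∎

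### 4.2 An inequality for regular normals

Fix an algebraic set $Z$ of type $(d,k,\ell)$. Put $G=\sum_iG_i^2$ and $Q(u,z)=G(\pi(u),z)$, so that $Q\ge0$ and $Z=\{Q=0\}$. Write $Q_z=\partial Q/\partial z$. For $\tau\in\mathbb R$ and $\eta>0$, define
$$H(u,\tau;z,\eta)=\tau^2\|\nabla_uQ\|^2+z^2\|u\|^2+\frac{Q+(1+\tau Q_z)^2}{\eta}, \tag{2}$$
$$V(z,\eta)=\inf_{u,\tau}H(u,\tau;z,\eta),\qquad V_0(z)=\lim_{\eta\downarrow0}V(z,\eta)\in[0,+\infty].$$
The limit exists because $V$ is nondecreasing as $\eta$ decreases. Both $V$ and $V_0$ are semialgebraic.

In the rest of this subsection, $M$ denotes either of the numbers
$$M=\tfrac12(3000dk)^{k\ell}\qquad\text{or, if }\ell=1,\qquad M=3\binom{r+8d}{r}. \tag{3}$$

**Lemma 7** (Degree of the value function). *On the set where it is finite, $V_0$ has algebraic degree at most $M$.*

*Proof.* The function $H$ is polynomial in $(u,\tau)$ and in the parameters $(z,1/\eta)$. It suffices to bound the algebraic degree of $V$ as a function of these parameters.

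If $\ell=1$, then $H$ is symmetric in $u$. It has degree at most $4d$ in $u$ and at most $2$ in $\tau$. Lemma 5 applies with $D=8d+2$ for each $u_i$ and $D=4$ for $\tau$. This gives the second value in (3).

We turn to the first value. For $i\in I_b$,
$$\frac{\partial Q}{\partial u_i}=\sum_{j=1}^kj\,u_i^{j-1}\frac{\partial G}{\partial y_{j,b}}(\pi(u),z). \tag{4}$$
Hence $H$ depends on $u$ only through block power sums of order at most $2k-2$. Apply Lemma 6 to each block with $K=2k-1$. It follows that $V$ is the minimum of finitely many functions
$$V_L=\inf_{u\in L,\ \tau\in\mathbb R}H,$$
where each $L$ is a subspace of dimension at most $(2k-1)\ell$, defined by equalities between coordinates.

Fix $L$. In $Q$, $Q_z$ and (4), replace $\pi(u)$ by a new variable $y\in\mathbb R^{k\ell}$. Then (2) becomes a nonnegative polynomial $\widetilde H(u,y,\tau)$ with $\widetilde H(u,\pi(u),\tau)=H$. It has degree at most $2k-2$ in $u$, weighted degree at most $4d$ in $y$, and degree at most $2$ in $\tau$. For $\rho,\sigma>0$ and $u\in L$, let
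$$B=\rho\widetilde H+\|u\|^2+\tau^2+\sigma\|y-\pi(u)\|^2.$$
The sublevel sets of $B$ are bounded uniformly for $\sigma\ge1$. Hence $\min B$ tends to $\min(\rho H+\|u\|^2+\tau^2)$ as $\sigma\to\infty$, and
$$V_L=\lim_{\rho\to\infty}\rho^{-1}\lim_{\sigma\to\infty}\min B.$$

Apply Lemma 5 to $B$, taking $D=8k$ for linear coordinates on $L$, $D=2\lceil8d/j\rceil$ for $y_{j,b}$, and $D=4$ for $\tau$. A monomial of $\widetilde H$ then has weight at most
$$\frac{2k-2}{8k}+\frac14+\frac12<1,$$
and the remaining monomials of $B$ have weight at most $1/2$. Since $2\lceil8d/j\rceil-1\le17d/j$ and $k!\ge(k/2.72)^k$, the algebraic degree is at most
$$3\left((8k)^{2k-1}\frac{(17d)^k}{k!}\right)^\ell\le3\left(\frac{(3000dk)^k}{8k}\right)^\ell\le\tfrac12(3000dk)^{k\ell}.\qquad∎$$

**Proposition 8** (The normal inequality). *Let $\bar z\in\mathbb R$ and $R>0$. There are $c,\nu>0$ such that*
$$\|\xi\|\ge c\,(z-\bar z)^{1-1/(2M)}$$
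*whenever $(\xi,-1)$ is a regular normal to $Z$ at a point $(u,z)$ with $\|u\|\le R$ and $0<z-\bar z<\nu$.*

*Proof.* Translating $z$ preserves the type, so we assume $\bar z=0$.

*Step 1. For all but finitely many $z$, every regular normal $(\xi,-1)$ at a point $(u,z)\in Z$ satisfies*
$$V_0(z)\le\|\xi\|^2+z^2\|u\|^2. \tag{5}$$

By [20, Theorem 6.11], there is a $C^1$ function $h$ with $\nabla h(u,z)=(\xi,-1)$ whose unique maximizer over $Z$ is $(u,z)$. For $j\in\mathbb N$, let $(u^j,z^j)$ minimize $jQ-h$ over the closed unit ball centered at $(u,z)$.

Comparison with $(u,z)$ shows that every cluster point lies in $Z$ and maximizes $h$ there. Thus $(u^j,z^j)\to(u,z)$. For large $j$ the minimizer is interior, so
$$j\nabla Q(u^j,z^j)=\nabla h(u^j,z^j)\to(\xi,-1).$$
Taking $\tau=j$ in (2) gives, for each fixed $\eta$,
$$\limsup_jV(z^j,\eta)\le\|\xi\|^2+z^2\|u\|^2.$$

By (S2), for all but finitely many $z$, the function $V$ is continuous at $(z,\eta)$ for all but finitely many $\eta$. For such $z$, letting $\eta\downarrow0$ proves (5).

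If $V_0=+\infty$ for all small $z>0$, then (5) leaves no normals to consider and the proposition holds. By semialgebraicity, we may now assume that $V_0$ is finite on an interval $(0,\nu)$.

*Step 2. We have $V_0(z)=z^a(c_0+o(1))$ with $c_0>0$ and rational $a<2$.*

Otherwise, (S1) gives $C>0$ with $V_0(z)\le C^2z^2$ on $(0,\nu)$, after decreasing $\nu$. Choose semialgebraic functions $u(z,\eta)$ and $\tau(z,\eta)$ at which
$$H\le V(z,\eta)+\eta\le C^2z^2+\eta.$$
Put $q(z,\eta)=Q(u(z,\eta),z)$. For fixed $z$, as $\eta\downarrow0$, formula (2) yields
$$\limsup\|\tau\nabla_uQ\|\le Cz,\qquad\limsup\|u\|\le C,\qquad\tau Q_z\to-1,\qquad q\to0. \tag{6}$$
In particular, $u_0(z)=\lim_{\eta\downarrow0}u(z,\eta)$ exists and is a bounded semialgebraic curve.

Take $z$ in an open dense set on which (S3) applies to $q$ and to every coordinate of $u$. By (6), the exponents $b$ of the coordinates are nonnegative. Therefore
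$$\partial_zu\to u_0'(z),\qquad\eta\,\partial_\eta u\to0.$$
Together with (6), this gives
$$\tau\eta\,\partial_\eta q=\langle\tau\nabla_uQ,\eta\,\partial_\eta u\rangle\to0. \tag{7}$$

We claim that $\tau\,\partial_zq\to0$. This is clear if $q\equiv0$ on the box in (S3). Otherwise, its exponent $b$ is positive because $q\to0$. Then $\eta\,\partial_\eta q/q\to b>0$ and $\partial_zq/q$ is bounded, so the claim follows from (7).

On the other hand, the chain rule gives
$$\tau\,\partial_zq=\langle\tau\nabla_uQ,\partial_zu\rangle+\tau Q_z.$$
Letting $\eta\downarrow0$ and using (6), we obtain $1\le Cz\|u_0'(z)\|$. This holds for arbitrarily small $z>0$, which contradicts (S1).

*Step 3. We have $a\le2-1/M$.*

By Lemma 7 and semialgebraicity, there are polynomials $A_0,\dots,A_M$, not all zero, such that
$$\sum_{i=0}^MA_i(z)V_0(z)^i=0$$
for all small $z>0$. Two nonzero terms, with indices $i>j$, must have the same order at zero. Hence $(i-j)a$ is an integer. It follows that $(i-j)(2-a)$ is a positive integer, so $2-a\ge1/M$.

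Finally, for some $c>0$, all small $z>0$ and $\|u\|\le R$, inequality (5) gives
$$\|\xi\|^2\ge V_0(z)-R^2z^2\ge c^2z^{2-1/M}.\qquad∎$$

### 4.3 Main results

**Theorem 9** (Rank-independent KL-exponents). *Let $\mathcal E$ be a Euclidean Jordan algebra of rank $r$. Let $F:\mathcal E\to\mathbb R\cup\{+\infty\}$ be a lower semicontinuous spectral function of type $(d,k,\ell)$, and let $\bar x\in\operatorname{dom}\partial F$. Then $F$ has KL-exponent $1-1/N$ at $\bar x$ for each of the following values of $N$:*

*(i) $N=(3000dk)^{k\ell}$;*

*(ii) $N=6\binom{r+8d}{r}$, if $\ell=1$;*

*(iii) $N=6\binom{k+8d}{k}$, if $\ell=1$ and $\bar x$ has at least $k$ distinct eigenvalues.*

*Proof.* Write $F=f\circ\lambda$, $\bar u=\lambda(\bar x)$ and $\bar z=f(\bar u)$. By Proposition 1 and the continuity of $\lambda$, it suffices to prove the KL inequality for $f$ at $\bar u$. Approximate subgradients are limits of regular ones along sequences on which the function values converge. So it is enough to treat regular subgradients.

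Let $\xi\in\hat\partial f(u)$. Then $(\xi,-1)$ is a regular normal to the graph of $f$ at $(u,f(u))$. The graph contains a relative neighborhood of this point in one of the finitely many sets $Z$ of Definition 2. Thus $(\xi,-1)$ is a regular normal to that set. Applying Proposition 8 to each $Z$, with $R>\|\bar u\|$, proves (i) and (ii).

For (iii), the map $\pi=(p_1,\dots,p_k)$ is a submersion near $\bar u$. Let $\bar v=(1,\dots,k)$ and define $\pi':\mathbb R^k\to\mathbb R^k$ by
$$\pi'_j(v)=p_j(v)-p_j(\bar v)+p_j(\bar u).$$
This map is a local diffeomorphism at $\bar v$. Translations do not increase weighted degrees, so
$$Z'=\{(v,z)\mid G_i(\pi'(v),z)=0\text{ for all }i\}\subseteq\mathbb R^k\times\mathbb R$$
has type $(d,k,1)$.

The map $S=(\pi')^{-1}\circ\pi$ is a submersion near $\bar u$. There, $(u,z)\in Z$ if and only if $(S(u),z)\in Z'$. By [20, Exercise 6.7], each regular normal $(\xi,-1)$ to $Z$ at such a point satisfies $\xi=DS(u)^{\mathsf T}\xi'$, where $(\xi',-1)$ is a regular normal to $Z'$ at $(S(u),z)$. Near $\bar u$, we have $\|\xi\|\ge c'\|\xi'\|$ for some $c'>0$. Proposition 8 applied to $Z'$, with $k$ in place of $r$, completes the proof. ∎

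Let $N_{\mathcal E}(d,k)$ be the supremum of $N(F,\bar x)$ over all lower semicontinuous spectral functions $F$ of type $(d,k,1)$ on $\mathcal E$ and all $\bar x\in\operatorname{dom}\partial F$.

**Theorem 10** (The worst-case KL order). *Let $d\ge4$ and $2\le k\le d$, and let $\mathcal E$ have rank $r$.*

*(i) If $r\ge k$, then*
$$\left(\frac d{4k}\right)^k\le N_{\mathcal E}(d,k)\le(3000dk)^k.$$
*For fixed $k$, the worst case therefore has order exactly $d^k$, uniformly in $r\ge k$.*

*(ii) If $r\ge d$, then*
$$2^{d/4}\le N_{\mathcal E}(d,d)\le(55d)^{2d}.$$
*The supremum restricted to points with at least $d$ distinct eigenvalues lies between $2^{d/4}$ and $6\cdot25^d$.*

*(iii) If $r\le d$, then*
$$\max\left\{\left(\frac d{4r}\right)^r,2^{r/4}\right\}\le N_{\mathcal E}(d,d)\le6\left(\frac{25d}r\right)^r.$$
*In particular, $\log N_{\mathcal E}(d,d)=\Theta(r\log(2d/r))$, with absolute constants.*

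*All the lower bounds hold already for spectral polynomials at global minimizers.*

*Proof.* For the lower bounds, apply Theorem 4 at an element with $r$ distinct eigenvalues, taking $n=k$, $n=d$ and $n=r$, respectively. The upper bounds follow from Theorem 9, from $3000<55^2$, and from
$$\binom{n+8d}{n}\le\left(\frac{25d}n\right)^n,\qquad 1\le n\le d.$$
For the lower estimate on the logarithm in (iii), use the first term of the maximum when $r\le d/8$ and the second term otherwise. ∎

**Remark 11.** The general bounds in (ii) differ by a factor of order $\log d$ in the exponent, and we have not closed this gap. By Theorem 9, growth faster than exponential in $d$ could occur only at points with fewer than $d$ distinct eigenvalues. It would also require $r/d$ to be unbounded, since $\binom{r+8d}{r}\le2^{r+8d}$.

### 4.4 Spectral regularizers

Allowing several blocks in Definition 2 lets us include regularizers discussed in [17].

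**Corollary 12** (Regularized spectral polynomials). *Let $\psi$ be a spectral polynomial of degree at most $d$, where $d\ge2$. Let $\mu>0$ and $1\le q\le r$. Let $F$ be one of the following functions:*

*(a) $\|\lambda(x)\|_1$, $\operatorname{rank}x$, or the indicator function of the cone of squares;*

*(b) the eigenvalue function $\lambda_q(x)$;*

*(c) the sum of the $q$ smallest absolute values of the eigenvalues of $x$.*

*Then $\psi+\mu F$ has KL-exponent $1-(55d)^{-12d}$ at every point of $\operatorname{dom}\partial(\psi+\mu F)$.*

*Proof.* Given $u\in\mathbb R^r$, we classify its indices. In case (a), use the sign of $u_i$. In case (b), use the sign of $u_i-t$, where $t$ is the $q$-th largest coordinate. In case (c), let $t$ be the $q$-th smallest absolute value. If $t=0$, use the sign of $u_i$. If $t>0$, use the six classes
$$u_i=0,\quad0<u_i<t,\quad-t<u_i<0,\quad u_i=t,\quad u_i=-t,\quad|u_i|>t.$$

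The vectors with a given classification form a relatively open subset of a subspace $L$. This subspace is defined by equations of the forms $p_2(u_I)=0$ and
$$(|I|+|I'|)\big(p_2(u_I)+p_2(u_{I'})\big)=\big(p_1(u_I)-p_1(u_{I'})\big)^2,$$
where $I$ and $I'$ are classes or empty. By the equality case of the Cauchy-Schwarz inequality, the second equation says that $u$ equals some $t$ on $I$ and $-t$ on $I'$.

On each such subset, the regularizer is either $+\infty$ or an affine function of the block sums. Power sums of $u$ are sums of block power sums. Hence $\psi+\mu F$ has type $(d,d,6)$. It is lower semicontinuous, so Theorem 9(i) applies. ∎

## 5. Linear terms and weakly spectral functions

Lourenço and Takeda propose the study of KL-exponents of $\psi+F$ when only $F$ is spectral. Our rank-independent bound does not extend to that setting, even for linear $\psi$.

**Theorem 13** (A linear term restores the dependence on the rank). *Let $\mathcal E$ have rank $r\ge3$ and let*
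$$F(x)=\tfrac13\operatorname{tr}x^3+\tfrac12(\operatorname{tr}x)^2.$$
*There are $s\in\mathcal E$ and a critical point $\bar x$ of $\Phi=F-\langle s,\cdot\rangle$ such that $N(\Phi,\bar x)\ge\lceil r/2\rceil+1$.*

*Proof.* Put $n=\lceil r/2\rceil\ge2$, so that $2n-1\le r$. We first find $w\in\mathbb R^r$, with no zero coordinate, such that
$$p_1(w)=-2,\qquad p_{2j-1}(w)=0\quad(2\le j<n),\qquad\gamma:=\binom{1/2}{n}p_{2n-1}(w)<0. \tag{8}$$

Start with $r$ distinct numbers placed symmetrically about zero. Their odd power sums vanish, and $(p_1,\dots,p_r)$ is a local diffeomorphism there. We can therefore make $p_1$ slightly negative and give $p_{2n-1}$ a small value of the required sign, keeping the other $p_j$, $j\le r$, fixed.

If $r$ is even, the coordinates remain nonzero. If $r$ is odd, Newton's identities show that $\prod_iw_i$ is a nonconstant affine function of $p_r=p_{2n-1}$ when the lower power sums are fixed. So we can choose the perturbation to make this product nonzero. A positive rescaling now gives (8).

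Fix a Jordan frame $[c_1,\dots,c_r]$, and define
$$x(t)=\sum_{i=1}^rw_i^{-1}\sqrt{1+tw_i^2}\;c_i,\qquad\bar x=x(0),\qquad s=\bar x^2+(\operatorname{tr}\bar x)e.$$
Then $x(t)^2=\bar x^2+te$. For small $t$, the binomial series and (8) give
$$\operatorname{tr}x(t)-\operatorname{tr}\bar x=\sum_{j\ge1}\binom{1/2}{j}p_{2j-1}(w)t^j=-t+\gamma t^n+O(t^{n+1}).$$
Since $\nabla\Phi(x)=x^2+(\operatorname{tr}x)e-s$, it follows that
$$\nabla\Phi(x(t))=\big(\gamma t^n+O(t^{n+1})\big)e.$$

We also have $\langle e,x'(t)\rangle=-1+O(t)$. Integrating along the curve yields
$$\Phi(x(t))-\Phi(\bar x)=\frac{|\gamma|}{n+1}t^{n+1}+O(t^{n+2}),$$
which is positive for small $t>0$. Every KL-exponent $\theta$ at $\bar x$ must therefore satisfy $\theta\ge n/(n+1)$. ∎

A function is *weakly spectral* if it is invariant under the automorphisms of $\mathcal E$, see [10]. Proposition 11 of [17] shows that these functions share with spectral functions the operator commutativity of a point and its subgradients. Their KL orders can nevertheless be much larger. Below, $\mathcal S^q$ is the algebra of real symmetric $q\times q$ matrices.

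**Theorem 14** (Weakly spectral polynomials).

*(i) A product of $n$ pairwise nonisomorphic simple Euclidean Jordan algebras carries a weakly spectral quartic with KL order $2^{n+1}$ at a global minimizer.*

*(ii) Let $d\ge4$, let $q=\lfloor d/4\rfloor$, and let $n$ be the number of partitions of $q$. The product $(\mathcal S^q)^n$ carries a weakly spectral polynomial of degree at most $d$ with KL order $2^{n+1}$ at a global minimizer.*

*Proof.* Write $x=(x_1,\dots,x_n)$. An automorphism permutes the simple ideals and restricts to isomorphisms between them. These isomorphisms preserve eigenvalues. In each case we construct an invariant polynomial map $y:\mathcal E\to\mathbb R^n$ and apply Lemma 3 with all $a_j=2$.

For (i), every automorphism maps each factor to itself. The linear map $y(x)=(\operatorname{tr}x_1,\dots,\operatorname{tr}x_n)$ is thus invariant and surjective, and we take $\bar x=0$.

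For (ii), define $T:\mathcal S^q\to\mathbb R^n$ by
$$T_\alpha(X)=\prod_j\operatorname{tr}X^{\alpha_j},$$
where $\alpha$ ranges over the partitions of $q$. The components are homogeneous of degree $q$. They are linearly independent because $p_1,\dots,p_q$ are algebraically independent on $\mathbb R^q$.

No nontrivial linear combination of the components is constant. Hence the vectors $DT(X)[W]$, with $X,W\in\mathcal S^q$, span $\mathbb R^n$. Choose pairs $(X_b,W_b)$, $b\le n$, that give a basis, and put
$$\bar x=(X_1,\dots,X_n),\qquad y(x)=\sum_{b=1}^n\big(T(x_b)-T(X_b)\big).$$
This map is invariant, vanishes at $\bar x$ and has surjective derivative there. The polynomial given by Lemma 3 has degree at most $4q\le d$. ∎

For a product of $n$ second-order cone algebras of distinct dimensions, all at least three, part (i) gives KL order $2^{r/2+1}$ in degree four. In part (ii), the Hardy-Ramanujan formula gives $\log n=\Theta(\sqrt d)$ as $d\to\infty$. Even when all factors are isomorphic, the KL order can thus be doubly exponential in $\sqrt d$, which for large $d$ exceeds the bound $(55d)^{2d}$ for spectral polynomials.
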